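\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Semi}{\mathrm{Semi}}
\newcommand{\tn}[1]{\lvert\mkern-1.5mu\lvert\mkern-1.5mu\lvert #1\rvert\mkern-1.5mu\rvert\mkern-1.5mu\rvert}

\begin{document}

\title{A Short Proof of the Chi-Squared Limit for Canonical Directions\\ with Partially Paired Data}
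\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Canonical correlation analysis (CCA) summarizes the dependence between two data views by a pair of directions, and a basic question is whether a given variable enters them. Tran and Li recently constructed a Wald test for this question that combines paired and unpaired observations, and proved that its null limit is $\chi_1^2$ when the dimension satisfies $d=o(n)$. The difficulty is that the usual perturbation bound on the remainder, of order $d/n$, is too large. Their proof overcomes this with a Brascamp--Lieb inequality for a truncated Wishart law, uniform derivative bounds, and a reflection argument. We give an elementary proof of the full theorem that needs none of these. We introduce a norm on random vectors under which the sample covariance error remains a small operator, a fact that follows from one conditional second moment. The ordinary first-order expansion, carried out in this norm, then has a negligible remainder. The same proof covers sub-Gaussian data whose leading canonical pair is independent of the other canonical variates.
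\end{abstract}

\section{Introduction}\label{sec:introduction}

Canonical correlation analysis (CCA) describes the association between two random vectors $X\in\R^p$ and $Y\in\R^q$ through the pair of linear scores with the largest correlation \citep{Hotelling1936}. The coefficient vectors $u_1^*$ and $v_1^*$ of these scores are the leading canonical directions. To decide whether the $j$-th variable of $X$ takes part in the association, one tests $H_0:u_{1j}^*=0$.

\citet{TranLi2026} study this problem when $n$ Gaussian pairs are accompanied by $N_X$ observations of $X$ alone and $N_Y$ observations of $Y$ alone. They correct the sample direction using the pooled marginal covariances and form a Wald statistic. Their main theorem states that this statistic is asymptotically $\chi_1^2$ under the null whenever $d=p+q=o(n)$, whatever the values of $N_X$ and $N_Y$.

The obstacle is the remainder in the linearization of the estimator. It has to be $o_p(n^{-1/2})$, while perturbation theory in the operator norm gives only $O_p(d/n)$. Tran and Li treat its variance and its mean separately. For the variance, they bound the derivatives of the estimator uniformly in the dimension and apply a Brascamp--Lieb inequality to the Wishart density, restricted to smooth convex sets that exhaust an operator-norm ball. For the mean, they use a reflection symmetry. A further estimate handles the unpaired samples. To our knowledge, theirs is the only previous proof.

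\paragraph{Contributions.}
First, we replace these steps by a change of norm. Lemma~\ref{lem:norm} shows that the covariance errors are small in a norm that also measures linear functionals on the scale $n^{-1/2}$. After this lemma, the linearization consists of multiplying and inverting matrices to first order, with the paired and pooled covariances treated alike. Second, we obtain explicit bounds on the asymptotic variance from one algebraic identity. Third, since the Gaussian density is never used, the theorem extends to a class of sub-Gaussian distributions. Beyond elementary facts, we quote only the standard operator-norm bound for sample covariance matrices and Lyapunov's central limit theorem. The original proof needs both as well.

\paragraph{Inference for CCA.}
First-order expansions of sample canonical directions in fixed dimension are classical \citep{Anderson1999}. \citet{BykhovskayaGorin2023} and \citet{PuZhangHu2026} study the alignment of sample and population directions in high-dimensional spiked models with paired data. The estimator, the test and the theorem considered here are due to \citet{TranLi2026}. We also follow them in using population canonical coordinates, in writing sums over non-leading directions as rational functions of a matrix, and in applying Lyapunov's theorem to the linear term. The two orthogonality relations in our variance calculation are instances of their projection equations.

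\paragraph{Linear functionals of eigenvectors.}
For principal components, \citet{KoltchinskiiLounici2016} reach the analogous range of dimensions by combining concentration of the remainder with a separate analysis of its bias. Splitting Gaussian data into independent leading and non-leading blocks, and conditioning on one of them, is a standard device for spiked models \citep{Paul2007}; see \citet{Agterberg2023} and \citet{DinhLeHo2026} for recent uses. Entrywise eigenvector bounds have been derived from fixed-point arguments in non-Euclidean norms \citep{FanWangZhong2018} and from Neumann series \citep{EldridgeBelkinWang2018}. Our proof combines these ideas by building the conditioning into the norm. We are not aware of an earlier use of this norm.

\section{Setup and background}\label{sec:setup}

The paired sample consists of $n$ independent vectors $Z_i=(X_i^\top,Y_i^\top)^\top\sim N(0,\Sigma)$, where $\Sigma$ has blocks $\Sigma_X,\Sigma_{XY},\Sigma_{YX},\Sigma_Y$. Put $m=\min(p,q)$. The canonical correlations $\lambda_1\ge\dots\ge\lambda_m\ge0$ are the singular values of $\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1/2}$, and $\lambda_\ell=0$ for $\ell>m$. We write $\|\cdot\|$ for the Euclidean and operator norms.

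\begin{assumption}[Conditioning and eigengap]\label{ass:model}
There is a fixed $c>0$ such that all eigenvalues of $\Sigma$ lie in $[c,c^{-1}]$ and $\lambda_1^2-\lambda_2^2\ge c$.
\end{assumption}

The canonical directions are the columns of square matrices $U=(u_1^*,\dots,u_p^*)$ and $V=(v_1^*,\dots,v_q^*)$ with
\begin{equation}\label{eq:cca}
 U^\top\Sigma_XU=I_p,\qquad V^\top\Sigma_YV=I_q,\qquad U^\top\Sigma_{XY}V=\Lambda,
\end{equation}
where $\Lambda$ is the $p\times q$ diagonal matrix with entries $\lambda_1,\dots,\lambda_m$. The same equations for $\widehat\Sigma=n^{-1}\sum_iZ_iZ_i^\top$ define $\widehat u_\ell$, $\widehat v_\ell$ and $\widehat\lambda_\ell$.

The unpaired data are $X_r^{\mathrm u}\sim N(0,\Sigma_X)$, $r\le N_X$, and $Y_r^{\mathrm u}\sim N(0,\Sigma_Y)$, $r\le N_Y$, all independent of one another and of the pairs. Set
\[
 \gamma_X=\frac{N_X}{n+N_X},\qquad
 \widehat\Sigma_{X,\mathrm{pooled}}=\frac{\sum_iX_iX_i^\top+\sum_rX_r^{\mathrm u}(X_r^{\mathrm u})^\top}{n+N_X},\qquad
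 D_X=\widehat\Sigma_{X,\mathrm{pooled}}-\widehat\Sigma_X,
\]
and likewise for $Y$. All of $p,q,\Sigma,N_X,N_Y$ and the tested coordinate $j$ may depend on $n$.

\section{Methods}\label{sec:methods}

\subsection{One-step estimator}
The estimator of \citet{TranLi2026} is $\widehat u_{1j}^{\Semi}=e_j^\top\widehat u^{\Semi}$, where
\begin{equation}\label{eq:estimator}
 \widehat u^{\Semi}=\widehat u_1+\sum_{\ell=1}^m\widehat h_\ell\widehat u_\ell.
\end{equation}
In terms of the two functions
\begin{equation}\label{eq:fg}
 f(s,x)=\frac{(1-s^2)\,x\,(1-\gamma_Ys^2)}{(s^2-x)(1-\gamma_X\gamma_Ys^2x)},\qquad
 g(s,x)=\frac{(1-s^2)\,s\,(1-\gamma_Xx)}{(s^2-x)(1-\gamma_X\gamma_Ys^2x)},
\end{equation}
their corrections read
\begin{equation}\label{eq:corrections}
\begin{aligned}
 \widehat h_1&=-\frac{(1-\gamma_Y\widehat\lambda_1^4)\,\widehat u_1^\top D_X\widehat u_1
       +\widehat\lambda_1^2(1-\gamma_X)\,\widehat v_1^\top D_Y\widehat v_1}
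      {2(1-\gamma_X\gamma_Y\widehat\lambda_1^4)},\\
 \widehat h_\ell&=f(\widehat\lambda_1,\widehat\lambda_\ell^2)\,\widehat u_\ell^\top D_X\widehat u_1
       +g(\widehat\lambda_1,\widehat\lambda_\ell^2)\,\widehat\lambda_\ell\widehat v_\ell^\top D_Y\widehat v_1,
       \qquad 2\le\ell\le m.
\end{aligned}
\end{equation}

\subsection{Asymptotic variance and test statistic}
For $2\le\ell\le p$, put $\tau_{\gamma,\ell}^2=\tau_{0,\ell}^2-\Delta_{\gamma,\ell}$, with
\begin{equation}\label{eq:tau}
\begin{aligned}
 \tau_{0,\ell}^2&=\frac{(1-\lambda_1^2)(\lambda_1^2+\lambda_\ell^2-2\lambda_1^2\lambda_\ell^2)}{(\lambda_1^2-\lambda_\ell^2)^2},\\
 \Delta_{\gamma,\ell}&=\frac{(1-\lambda_1^2)^2\{\gamma_X\lambda_\ell^4(1-\gamma_Y\lambda_1^2)
        +\gamma_Y\lambda_1^2\lambda_\ell^2(1-\gamma_X\lambda_\ell^2)\}}
       {(\lambda_1^2-\lambda_\ell^2)^2(1-\gamma_X\gamma_Y\lambda_1^2\lambda_\ell^2)},
\end{aligned}
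\end{equation}
and let $\widehat\tau_{\gamma,\ell}^2$ be the same expression in the sample correlations. The null variance, its estimator and the Wald statistic are
\begin{equation}\label{eq:wald}
 \sigma_{j,n}^2=\sum_{\ell=2}^p(e_j^\top u_\ell^*)^2\tau_{\gamma,\ell}^2,\qquad
 \widehat\sigma_j^2=\sum_{\ell=2}^p(e_j^\top\widehat u_\ell)^2\widehat\tau_{\gamma,\ell}^2,\qquad
 W_j=\frac{n(\widehat u_{1j}^{\Semi})^2}{\widehat\sigma_j^2}.
\end{equation}
The proof shows that the sample quantities are well defined with probability tending to one. Otherwise they may be given any value.

\subsection{Asymptotic analysis}\label{sec:theory}
We prove the following result, which is Theorem~3.1 of \citet{TranLi2026} with explicit constants.

\begin{theorem}[Limiting distribution]\label{thm:main}
Let Assumption~\ref{ass:model} hold, let $d=o(n)$, and let $u_{1j}^*=0$. Then
\[
 c^3\le\sigma_{j,n}^2\le c^{-3}\qquad\text{for all }(\gamma_X,\gamma_Y)\in[0,1]^2,
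\]
and for arbitrary $N_X,N_Y\ge0$,
\[
 \widehat\sigma_j^2/\sigma_{j,n}^2\xrightarrow{p}1,\qquad W_j\rightsquigarrow\chi_1^2.
\]
In particular, $\Pr(W_j>\chi^2_{1,1-\alpha})\to\alpha$ for every $\alpha\in(0,1)$. The same statements hold for a zero coordinate of $v_1^*$, with the roles of $X$ and $Y$ reversed.
\end{theorem}

The idea of the proof is as follows. In canonical coordinates, the first coordinates of the data are independent of the remaining ones, and under the null the target is a linear functional that vanishes on $e_1$. Let $H$ be a covariance error of operator norm at most $\eps$. Let $b\perp e_1$ be a unit vector that depends only on the remaining coordinates. For any random vector $x$,
\begin{equation}\label{eq:split}
 b^\top Hx=(b^\top He_1)\,x_1+w^\top x,\qquad w=(I-e_1e_1^\top)H^\top b.
\end{equation}
The factor $b^\top He_1$ is an average of conditionally independent centered terms, so it has size $n^{-1/2}$. The vector $w$ is of the same kind as $b$, but shorter by a factor $\eps$. Neither statement involves $x$, which may therefore depend on the data in any way.

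This suggests measuring $x$ by the larger of its length and $\eps\sqrt n\sup_b\E|b^\top x|$. In that norm $H$ is still an operator of size $O(\eps)$, so the first-order expansion of the estimator has its usual remainder $O(\eps^2)$. By the definition of the norm, the target functional of this remainder is $O_p(\eps/\sqrt n)$, which is negligible as soon as $\eps\to0$. Appendix~\ref{sec:tools} constructs the norm and the expansion, and Appendix~\ref{sec:inference} completes the proof.

\subsection{Where is Gaussianity needed?}
The proof uses the distribution of the data only through moment bounds and one independence property. It therefore gives the following extension.

\begin{proposition}[Sub-Gaussian data]\label{prop:subgaussian}
Replace $N(0,\Sigma)$ by the law of a centered vector $Z=(X^\top,Y^\top)^\top$ with covariance $\Sigma$, and draw the unpaired samples from its marginals. Suppose that
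\begin{enumerate}
\item[(i)] $\|x^\top Z\|_{\psi_2}\le K\|x^\top Z\|_{L^2}$ for all $x\in\R^d$ and a fixed $K$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm;
\item[(ii)] $(X^\top u_1^*,Y^\top v_1^*)$ is independent of the vector formed by the other $d-2$ canonical variates.
\end{enumerate}
Then Theorem~\ref{thm:main} remains true.
\end{proposition}

\section{Discussion}\label{sec:discussion}
We have shown that the validity of the Tran--Li test for $d=o(n)$ follows from first-order perturbation theory, once the errors are measured in a suitable norm. The norm gives no improvement along the leading direction itself, where a bias of order $d/n$ can occur. Accordingly, we do not treat confidence intervals for nonzero coefficients, or the separate bias-corrected result of \citet{TranLi2026} for $\lambda_1$. It would be interesting to know whether a second-order version of the argument handles these problems as simply.

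\section*{AI Use Statement}
The arguments and the text of this paper were produced by an AI system. No numerical or formal verification was carried out.

\appendix
\section{Technical lemmas and derivations}\label{sec:tools}
The hypotheses of Theorem~\ref{thm:main} are in force in both appendices. The letter $C$ denotes constants that depend only on $c$, and $\lambda=\lambda_1$. Let $t=U^\top e_j$, so that $t_\ell=e_j^\top u_\ell^*$. Then
\begin{equation}\label{eq:basic}
 t_1=0,\qquad c\le\|t\|^2\le c^{-1},\qquad c\le\lambda^2\le1-c^2.
\end{equation}
Indeed, $\|t\|^2=e_j^\top\Sigma_X^{-1}e_j$, the eigengap gives $\lambda^2\ge c$, and
\[
 2(1-\lambda)=\Var(X^\top u_1^*-Y^\top v_1^*)\ge c(\|u_1^*\|^2+\|v_1^*\|^2)\ge2c^2.
\]

We now replace every observed $X$ by $U^\top X$ and every observed $Y$ by $V^\top Y$, keeping the same symbols. This sends $\widehat u_\ell,\widehat v_\ell$ to $U^{-1}\widehat u_\ell,V^{-1}\widehat v_\ell$ and leaves $\widehat\lambda_\ell$ and $\widehat h_\ell$ unchanged. From here on, therefore, $\Sigma_X=I_p$, $\Sigma_Y=I_q$, $\Sigma_{XY}=\Lambda$, and
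\begin{equation}\label{eq:targets}
 \widehat u_{1j}^{\Semi}=t^\top\widehat u^{\Semi},\qquad
 \sigma_{j,n}^2=\sum_{\ell=2}^pt_\ell^2\tau_{\gamma,\ell}^2,\qquad
 \widehat\sigma_j^2=\sum_{\ell=2}^p(t^\top\widehat u_\ell)^2\widehat\tau_{\gamma,\ell}^2.
\end{equation}
Write $e=e_1$ and $Q=I-ee^\top$, in $\R^p$ or $\R^q$ according to context. Let $\cF$ be the sigma-field generated by $QX$ and $QY$ for all observed vectors, paired or not. The first coordinates of the observations are uncorrelated with these vectors and hence, being jointly Gaussian with them, \emph{independent of $\cF$}.

\subsection{Probabilistic tools}
We quote two textbook results.

\paragraph{Sample covariance bound \citep[Theorem~4.7.1]{Vershynin2018}.}
Let $Z\in\R^k$ be centered with covariance $\Gamma$, and suppose that $\|x^\top Z\|_{\psi_2}\le K\|x^\top Z\|_{L^2}$ for all $x$. The second-moment matrix $\widehat\Gamma$ of $N$ independent copies satisfies
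$\E\|\widehat\Gamma-\Gamma\|\le C'K^2(\sqrt{k/N}+k/N)\|\Gamma\|$, with $C'$ absolute. For Gaussian vectors, $K$ is an absolute constant.

\paragraph{Lyapunov's theorem \citep[Theorem~27.3]{Billingsley1995}.}
Consider, for each $n$, a finite sum of independent centered random variables with total variance one. If the sum of their fourth moments tends to zero, then the sums converge in distribution to $N(0,1)$.

\medskip
Let $\mathcal H$ consist of the four blocks $H_X,H_{XY},H_{YX},H_Y$ of $\widehat\Sigma-\Sigma$ and the two matrices $\widehat\Sigma_{X,\mathrm{pooled}}-I$ and $\widehat\Sigma_{Y,\mathrm{pooled}}-I$. Set
\[
 \eps=(d/n)^{1/4},\qquad \cE=\{\|H\|\le\eps\text{ for all }H\in\mathcal H\}.
\]
We always take $n$ so large that $\eps$ is below a small constant depending only on $c$. Each member of $\mathcal H$ is based on at least $n$ observations, and $\|\Sigma\|\le2$. The covariance bound and Markov's inequality give
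\begin{equation}\label{eq:event}
 \Pr(\cE^c)\le C\eps^{-1}\sqrt{d/n}\longrightarrow0.
\end{equation}

\subsection{A norm on random vectors}
A \emph{test vector} is an $\cF$-measurable random vector $b$ with $\|b\|\le1$ and $e^\top b=0$. For a random vector $x$ in $\R^p$ or $\R^q$ that is defined and bounded on $\cE$, put
\begin{equation}\label{eq:norm}
 \tn{x}=\max\Bigl\{\sup_{\cE}\|x\|,\ \ \eps\sqrt n\,\sup_b\E\bigl(|b^\top x|\mathbf 1_{\cE}\bigr)\Bigr\},
\end{equation}
where $b$ ranges over test vectors. In particular, $\tn e=1$. For random scalars $s$ and random matrices $T$ that are bounded on $\cE$, put
\[
 \tn s=\sup_{\cE}|s|,\qquad
 \tn T=\max\Bigl\{\sup_{\cE}\|T\|,\ \sup_{\tn x\le1}\tn{Tx}\Bigr\}.
\]
Then $\tn{Tx}\le\tn T\,\tn x$ and $\tn{TT'}\le\tn T\,\tn{T'}$. Each of these norms lies between the supremum norm on $\cE$ and $\max(1,\eps\sqrt n)$ times that norm, so it is finite and complete.

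\begin{lemma}[Operator bounds]\label{lem:norm}
\leavevmode
\begin{enumerate}
\item[(a)] For a random scalar $s$ and random vectors $x,y$, we have $\tn{sx}\le\tn s\,\tn x$ and $\tn{xy^\top}\le\tn x\,\tn y$.
\item[(b)] A deterministic diagonal matrix $G$, square or rectangular, satisfies $\tn G=\|G\|$.
\item[(c)] Every $H\in\mathcal H$ satisfies $\tn H\le3\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) is immediate from \eqref{eq:norm}. The second follows from it, because $xy^\top z=(y^\top z)x$. Part (b) holds because $G^\top b$ is $\|G\|$ times a test vector whenever $b$ is a test vector.

For (c), let $\tn x\le1$. On $\cE$ we have $\|H\|\le\eps$ and $\|Hx\|\le\eps$, so only the second entry of \eqref{eq:norm} needs attention. For a test vector $b=Qb$, write as in \eqref{eq:split}
\[
 b^\top Hx=(b^\top He)(e^\top x)+w^\top x,\qquad w=(QH^\top Q)b.
\]
The matrix $QH^\top Q$ is $\cF$-measurable. Thus $\eps^{-1}w\mathbf 1\{\|w\|\le\eps\}$ is a test vector, and it equals $w/\eps$ on $\cE$. Consequently
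\[
 \eps\sqrt n\,\E\bigl(|w^\top x|\mathbf 1_{\cE}\bigr)\le\eps.
\]
Next, $H=N^{-1}\sum_{i=1}^N\xi_i\eta_i^\top-G$, where $N\ge n$, the $(\xi_i,\eta_i)$ are i.i.d., each of $\xi_i,\eta_i$ is an observed $X$ or $Y$ vector, and $G$ is $I$, $\Lambda$ or $\Lambda^\top$. Since $b^\top Ge=0$,
\[
 b^\top He=\frac1N\sum_{i=1}^N(b^\top\xi_i)\,\eta_{i1}.
\]
Given $\cF$, the weights $b^\top\xi_i$ are fixed and the $\eta_{i1}$ are independent with mean zero and variance one. The $\cF$-measurable quantity $\nu=N^{-1}\sum_i(b^\top\xi_i)^2$ is at most $1+\eps\le2$ on $\cE$. Hence
\[
 \E\{(b^\top He)^2\mathbf 1_{\cE}\}\le\E\bigl[(b^\top He)^2\mathbf 1\{\nu\le2\}\bigr]
 =\frac1N\E\bigl[\nu\mathbf 1\{\nu\le2\}\bigr]\le\frac2n.
\]
As $|e^\top x|\le1$ on $\cE$, we conclude that $\eps\sqrt n\,\E(|b^\top Hx|\mathbf 1_{\cE})\le(\sqrt2+1)\eps$.
\end{proof}

We write $\cO(\delta)$ for a scalar, vector or matrix with $\tn{\cdot}\le C\delta$. These bounds multiply under the products considered above. By Lemma~\ref{lem:norm}, bounded deterministic diagonal matrices are $\cO(1)$, while the members of $\mathcal H$ and their differences $D_X,D_Y$ are $\cO(\eps)$. If $G$ is deterministic and diagonal with $\|G^{-1}\|\le C$, and $T=\cO(\eps)$, the Neumann series shows that $G+T$ is invertible on $\cE$ and
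\begin{equation}\label{eq:inverse}
 (G+T)^{-1}=G^{-1}-G^{-1}TG^{-1}+\cO(\eps^2)=G^{-1}+\cO(\eps).
\end{equation}

\subsection{Expansion of the leading directions}
Let $M=\Lambda\Lambda^\top$ and $\widehat M=\widehat\Sigma_X^{-1}\widehat\Sigma_{XY}\widehat\Sigma_Y^{-1}\widehat\Sigma_{YX}$. The sample version of \eqref{eq:cca} gives, for $\ell\le p$,
\begin{equation}\label{eq:sample-cca}
 \widehat\Sigma_X^{-1}=\sum_{k=1}^p\widehat u_k\widehat u_k^\top,\qquad
 \widehat\Sigma_Y^{-1}\widehat\Sigma_{YX}\widehat u_\ell=\widehat\lambda_\ell\widehat v_\ell,\qquad
 \widehat M\widehat u_\ell=\widehat\lambda_\ell^2\widehat u_\ell,
\end{equation}
where $\widehat\lambda_\ell\widehat v_\ell$ means zero if $\ell>m$. Expanding the four factors of $\widehat M$ with the help of \eqref{eq:inverse},
\begin{equation}\label{eq:M}
 \widehat M-M=H_{XY}\Lambda^\top-H_XM+\Lambda H_{YX}-\Lambda H_Y\Lambda^\top+\cO(\eps^2)=\cO(\eps).
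\end{equation}
Reversing the sign of $(\widehat u_1,\widehat v_1)$ reverses that of $\widehat u^{\Semi}$ and changes neither $\widehat\sigma_j^2$ nor $W_j$. We may thus assume that $e^\top\widehat u_1\ge0$. Define
\[
 R=\sum_{\ell=2}^p\frac{e_\ell e_\ell^\top}{\lambda^2-\lambda_\ell^2}=\cO(1),\qquad
 L^0=R\{\lambda(H_{XY}e-\lambda H_Xe)+\Lambda(H_{YX}e-\lambda H_Ye)\}.
\]

\begin{lemma}[Leading canonical triplet]\label{lem:leading}
We have
\[
 \widehat\lambda_1=\lambda+\cO(\eps),\qquad \widehat u_1=e+\cO(\eps),\qquad
 \widehat v_1=e+\cO(\eps),\qquad Q\widehat u_1=L^0+\cO(\eps^2).
\]
\end{lemma}

\begin{proof}
On $\cE$, the eigenvalues of $\widehat\Sigma_X$ and $\widehat\Sigma_Y$ lie in $[1-\eps,1+\eps]$. This gives the two scalar estimates
\[
 \widehat\lambda_1=\|\widehat\Sigma_X^{-1/2}\widehat\Sigma_{XY}\widehat\Sigma_Y^{-1/2}\|=\lambda+\cO(\eps),\qquad
 \|\widehat u_1\|^2=1+\cO(\eps).
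\]
Since $Q=R(\lambda^2I-M)$, the eigenvector equation in \eqref{eq:sample-cca} implies
\begin{equation}\label{eq:eigen}
 Q\widehat u_1=R\{\widehat M-M-(\widehat\lambda_1^2-\lambda^2)I\}\,\widehat u_1.
\end{equation}
The matrix on the right is $\cO(\eps)$. From $\widehat u_1=(e^\top\widehat u_1)e+Q\widehat u_1$ we get $\tn{\widehat u_1}\le2+C\eps\tn{\widehat u_1}$. This norm is finite, so $\widehat u_1=\cO(1)$, and then $Q\widehat u_1=\cO(\eps)$ by \eqref{eq:eigen}. It follows that $e^\top\widehat u_1=(\|\widehat u_1\|^2-\|Q\widehat u_1\|^2)^{1/2}=1+\cO(\eps)$. Hence $\widehat u_1=e+\cO(\eps)$ and
\[
 \widehat v_1=\widehat\lambda_1^{-1}\widehat\Sigma_Y^{-1}\widehat\Sigma_{YX}\widehat u_1
 =\lambda^{-1}\Lambda^\top e+\cO(\eps)=e+\cO(\eps).
\]
Finally, insert $\widehat u_1=e+\cO(\eps)$ on the right of \eqref{eq:eigen}. As $Re=0$, this yields $Q\widehat u_1=R(\widehat M-M)e+\cO(\eps^2)$, and \eqref{eq:M} gives the last claim.
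\end{proof}

\subsection{Sums over the non-leading directions}
Both the correction and the variance estimator involve functions of the form
\begin{equation}\label{eq:phi}
 \phi(s,x)=\frac{\pi(s,x)}{(s^2-x)^2(1-\gamma_X\gamma_Ys^2x)},
\end{equation}
where $\pi$ is a polynomial whose degree and coefficients are bounded by an absolute constant. For such a function, set
\[
 \widehat S_\phi=\sum_{\ell=2}^p\phi(\widehat\lambda_1,\widehat\lambda_\ell^2)\,\widehat u_\ell\widehat u_\ell^\top,\qquad
 S_\phi=\sum_{\ell=2}^p\phi(\lambda,\lambda_\ell^2)\,e_\ell e_\ell^\top.
\]

\begin{lemma}[Plug-in matrices]\label{lem:plugin}
We have $S_\phi=\cO(1)$ and $\widehat S_\phi=S_\phi+\cO(\eps)$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:norm}(a) and~\ref{lem:leading} give $\widehat u_1\widehat u_1^\top-ee^\top=(\widehat u_1-e)\widehat u_1^\top+e(\widehat u_1-e)^\top=\cO(\eps)$. Therefore
\[
 \widehat Q:=\sum_{\ell=2}^p\widehat u_\ell\widehat u_\ell^\top
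 =\widehat\Sigma_X^{-1}-\widehat u_1\widehat u_1^\top=Q+\cO(\eps),\qquad
 \widehat M_0:=\widehat Q\,\widehat\Sigma_X\widehat M=QM+\cO(\eps).
\]
The numerator and the denominator of \eqref{eq:phi} are polynomials, so their values at $(\widehat\lambda_1,\widehat M_0)$ and at $(\lambda,QM)$ differ by $\cO(\eps)$. At $(\lambda,QM)$ both are bounded diagonal matrices, and the diagonal entries of the denominator are at least $c^4$, by the eigengap and \eqref{eq:basic}. Thus $\phi(\lambda,QM)=\cO(1)$, and by \eqref{eq:inverse} the matrix $\phi(\widehat\lambda_1,\widehat M_0)$ exists and equals $\phi(\lambda,QM)+\cO(\eps)$. For $\ell\ge2$ we have $\widehat M_0\widehat u_\ell=\widehat\lambda_\ell^2\widehat u_\ell$. Hence no denominator in $\widehat S_\phi$ vanishes on $\cE$, and
\[
 \widehat S_\phi=\phi(\widehat\lambda_1,\widehat M_0)\,\widehat Q=\phi(\lambda,QM)\,Q+\cO(\eps)=S_\phi+\cO(\eps).\qedhere
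\]
\end{proof}

\section{Inference for leading canonical directions}\label{sec:inference}

\subsection{Asymptotic variance and its estimation}
When an index $2\le\ell\le p$ is fixed, we abbreviate $\mu=\lambda_\ell$ and $\kappa=(1-\lambda^2)/(\lambda^2-\mu^2)$.

\begin{lemma}[Variance bounds and consistency]\label{lem:variance}
For all $(\gamma_X,\gamma_Y)\in[0,1]^2$, we have $c^3\le\sigma_{j,n}^2\le c^{-3}$. On $\cE$, we have $|\widehat\sigma_j^2-\sigma_{j,n}^2|\le C\eps$.
\end{lemma}

\begin{proof}
With $y=\gamma_X\mu^2$ and $z=\gamma_Y\lambda^2$, both in $[0,1)$,
\[
 \Delta_{\gamma,\ell}=\kappa^2\mu^2\,\frac{y(1-z)+z(1-y)}{1-yz}
 =\kappa^2\mu^2\Bigl\{1-\frac{(1-y)(1-z)}{1-yz}\Bigr\}.
\]
Thus $0\le\Delta_{\gamma,\ell}\le\kappa^2\mu^2$, and
\[
 c^{-2}\ge\tau_{0,\ell}^2\ge\tau_{\gamma,\ell}^2\ge\tau_{0,\ell}^2-\kappa^2\mu^2
 =(1-\lambda^2)\cdot\frac{\lambda^2}{\lambda^2-\mu^2}\cdot\frac{1-\mu^2}{\lambda^2-\mu^2}\ge1-\lambda^2\ge c^2.
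\]
The bounds on $\sigma_{j,n}^2$ follow from \eqref{eq:basic} and \eqref{eq:targets}. By \eqref{eq:tau}, $\tau_{\gamma,\ell}^2=\phi(\lambda,\lambda_\ell^2)$ for a single function $\phi$ of the form \eqref{eq:phi}. So $\widehat\sigma_j^2-\sigma_{j,n}^2=t^\top(\widehat S_\phi-S_\phi)t$, and $\|\widehat S_\phi-S_\phi\|\le C\eps$ on $\cE$ by Lemma~\ref{lem:plugin}.
\end{proof}

The functions $f$ and $g$ in \eqref{eq:fg} also have the form \eqref{eq:phi}. The linear part of the estimator will be $t^\top L$, where
\begin{equation}\label{eq:L}
 L=L^0+S_fD_Xe+S_g\Lambda D_Ye.
\end{equation}

\begin{lemma}[Linear term]\label{lem:clt}
We have $\sqrt n\,t^\top L/\sigma_{j,n}\rightsquigarrow N(0,1)$.
\end{lemma}

\begin{proof}
Fix $2\le\ell\le p$. The $\ell$-th coordinate of $L$ is $L_\ell=L_\ell^0+\beta_XA_X+\beta_YA_Y$, where
\begin{gather*}
 L_\ell^0=\frac1n\sum_{i=1}^n\frac{\lambda X_{i\ell}(Y_{i1}-\lambda X_{i1})+\mu Y_{i\ell}(X_{i1}-\lambda Y_{i1})}{\lambda^2-\mu^2},\\
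 A_X=(D_X)_{\ell1}=\frac1{n+N_X}\sum_{r=1}^{N_X}X_{r\ell}^{\mathrm u}X_{r1}^{\mathrm u}-\frac{\gamma_X}n\sum_{i=1}^nX_{i\ell}X_{i1},\qquad A_Y=(D_Y)_{\ell1},\\
 \beta_X=\frac{\kappa\mu^2(1-\gamma_Y\lambda^2)}{1-\gamma_X\gamma_Y\lambda^2\mu^2},\qquad
 \beta_Y=\frac{\kappa\lambda\mu(1-\gamma_X\mu^2)}{1-\gamma_X\gamma_Y\lambda^2\mu^2}.
\end{gather*}
If $\ell>m$, all terms with a factor $\mu$ are absent, and $n\Var(L_\ell)=(1-\lambda^2)/\lambda^2=\tau_{\gamma,\ell}^2$. Let $\ell\le m$. Every summand is built from products of an $\ell$-th coordinate and an independent first coordinate, so it is centered and its second moments factor. The residuals $Y_{i1}-\lambda X_{i1}$ and $X_{i1}-\lambda Y_{i1}$ have variance $1-\lambda^2$ and covariance $-\lambda(1-\lambda^2)$. Their covariances with $(X_{i1},Y_{i1})$ are $(0,1-\lambda^2)$ and $(1-\lambda^2,0)$, respectively. Together with $\E X_{i\ell}Y_{i\ell}=\mu$, this gives
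\[
 n\Cov\begin{pmatrix}L_\ell^0\\A_X\\A_Y\end{pmatrix}
 =\begin{pmatrix}
 \tau_{0,\ell}^2&-\gamma_X\kappa\mu^2&-\gamma_Y\kappa\lambda\mu\\
 -\gamma_X\kappa\mu^2&\gamma_X&\gamma_X\gamma_Y\lambda\mu\\
 -\gamma_Y\kappa\lambda\mu&\gamma_X\gamma_Y\lambda\mu&\gamma_Y
 \end{pmatrix}.
\]
Since $\beta_X+\gamma_Y\lambda\mu\beta_Y=\kappa\mu^2$ and $\beta_Y+\gamma_X\lambda\mu\beta_X=\kappa\lambda\mu$, the variable $L_\ell$ is uncorrelated with $A_X$ and $A_Y$. Hence
\[
 n\Var(L_\ell)=n\Cov(L_\ell,L_\ell^0)
 =\tau_{0,\ell}^2-\gamma_X\kappa\mu^2\beta_X-\gamma_Y\kappa\lambda\mu\beta_Y=\tau_{\gamma,\ell}^2.
\]
For distinct $k,\ell\ge2$, the same factorization gives $\Cov(L_k,L_\ell)=0$, because $k$-th and $\ell$-th coordinates are uncorrelated. Therefore $\Var(\sqrt n\,t^\top L)=\sigma_{j,n}^2$.

Grouped by observation, $\sqrt n\,t^\top L$ is a sum of $n+N_X+N_Y$ independent centered terms $\omega\zeta$. The weight $\omega$ is $n^{-1/2}$, $\sqrt n/(n+N_X)$ or $\sqrt n/(n+N_Y)$, according to the sample. Each $\zeta$ is a sum of at most four products of a first coordinate and a linear form in the other coordinates, with a deterministic coefficient vector of length at most $C$. Thus $\E\zeta^4\le C$, and the fourth moments add up to at most $C\sum\omega^4\le3C/n$. As $\sigma_{j,n}^2\ge c^3$, Lyapunov's theorem applies.
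\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Lemma~\ref{lem:variance} and \eqref{eq:event} give the bounds on $\sigma_{j,n}^2$ and $\widehat\sigma_j^2/\sigma_{j,n}^2\xrightarrow{p}1$.

In \eqref{eq:corrections}, substitute $\widehat\lambda_\ell\widehat v_\ell^\top=\widehat u_\ell^\top\widehat\Sigma_{XY}\widehat\Sigma_Y^{-1}$ from \eqref{eq:sample-cca}. The resulting expression for $\widehat h_\ell$ vanishes for $m<\ell\le p$, so the sum in \eqref{eq:estimator} may be extended to $p$. This gives the exact identity
\[
 \widehat u^{\Semi}=(1+\widehat h_1)\widehat u_1+\widehat S_fD_X\widehat u_1
 +\widehat S_g\,\widehat\Sigma_{XY}\widehat\Sigma_Y^{-1}D_Y\widehat v_1.
\]
The denominator of $\widehat h_1$ is bounded away from zero on $\cE$, by \eqref{eq:basic} and Lemma~\ref{lem:leading}. So $\widehat h_1=\cO(\eps)$ and $(1+\widehat h_1)Q\widehat u_1=L^0+\cO(\eps^2)$. Each of the other two terms contains a factor $D_X$ or $D_Y$, which is $\cO(\eps)$. By \eqref{eq:inverse} and Lemmas~\ref{lem:leading} and~\ref{lem:plugin}, replacing the remaining factors by their population values costs $\cO(\eps^2)$. Since $QS_f=S_f$ and $QS_g=S_g$, we obtain
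\[
 Q\widehat u^{\Semi}=L+\cO(\eps^2).
\]
Under the null, $t=Qt$ and $t/\|t\|$ is a test vector. The definition \eqref{eq:norm} of the norm now gives
\begin{equation}\label{eq:remainder}
 \sqrt n\,\E\bigl(|\widehat u_{1j}^{\Semi}-t^\top L|\,\mathbf 1_{\cE}\bigr)\le C\eps\longrightarrow0.
\end{equation}
With \eqref{eq:event}, this shows that $\sqrt n\,\widehat u_{1j}^{\Semi}=\sqrt n\,t^\top L+o_p(1)$. Lemma~\ref{lem:clt}, the bound $\sigma_{j,n}^2\ge c^3$ and Slutsky's theorem yield $\sqrt n\,\widehat u_{1j}^{\Semi}/\widehat\sigma_j\rightsquigarrow N(0,1)$, and so $W_j\rightsquigarrow\chi_1^2$. The limit law is continuous, which gives the statement on size. The hypotheses are symmetric in the two views, so the result for $v_1^*$ follows as well.
\end{proof}

The argument also recovers the remainder rate of \citet{TranLi2026}. The inequalities in \eqref{eq:event} and \eqref{eq:remainder} hold for any sufficiently small $\eps$. Taking $\eps=a\sqrt{d/n}$ with $a$ fixed gives $\Pr(|\widehat u_{1j}^{\Semi}-t^\top L|>a^2\sqrt d/n)\le C/a$ for large $n$. The remainder is therefore $O_p(\sqrt d/n)$.

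\subsection{Proof of Proposition~\ref{prop:subgaussian}}
\begin{proof}
Gaussianity was used three times: for the independence of the first coordinates from $\cF$, for the bound \eqref{eq:event}, and for $\E\zeta^4\le C$ in Lemma~\ref{lem:clt}. Condition (ii) supplies the first. Condition (i) is preserved by linear maps and supplies the other two, with constants that also depend on $K$. The rest of the proof is unchanged.
\end{proof}

\end{document}
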